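# Short proofs for the deterministic sparse FFT of M-sparse vectors

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we give short proofs of the three theorems underlying the deterministic sparse FFT of Plonka, Wannenwetsch, Cuyt and Lee. Our main concern is their separation theorem: any $M\ge2$ distinct residues modulo $N=2^J$ can be multiplied by one odd number $\sigma$ so that all periodic distances become at least $N/M^2$. We replace the published case analysis, which contains a counting gap, by one induction resting on $2\alpha\beta\le\alpha^2+\beta^2$. The condition number bound for rectangular Vandermonde matrices with separated roots of unity as knots is obtained from a sign change argument, without Hilbert's inequality or extremal functions. The reconstruction step, valid if no cancellation occurs in the periodized vectors, is read off from the definition of the discrete Fourier transform. All three theorems keep their original hypotheses and constants.

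**Keywords** Sparse FFT · Vandermonde matrices · Separation of knots · Discrete Fourier transform

**Mathematics Subject Classification (2010)** 65T50 · 42A05 · 11A07

## 1 Introduction

A vector with few nonzero entries can often be computed from its discrete Fourier transform much faster than by the usual FFT. Let $N=2^J$ with $J\ge1$, let $\omega_N:=\mathrm e^{-2\pi\mathrm i/N}$, and for $\mathbf x\in\mathbb C^N$ put

$$\widehat x_k:=\sum_{n=0}^{N-1}x_n\,\omega_N^{kn},\qquad k=0,\dots,N-1 .$$

Plonka, Wannenwetsch, Cuyt and Lee [8] recover an $M$-sparse vector $\mathbf x$, with $M$ unknown, in $\mathcal O(\min\{M^2,N\}\log N)$ operations, provided that no cancellation occurs when $\mathbf x$ is periodized. Their method rests on three results.

- Each periodization of $\mathbf x$ is obtained from the preceding one by solving a linear system of size at most $M$ [8, Theorem 2.2]. This system can be chosen to be of Vandermonde type.
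- A Vandermonde matrix with separated knots on the unit circle and sufficiently many rows has a small condition number [8, Theorem 3.1].
- A suitable parameter $\sigma$ separates $M\ge2$ distinct indices modulo $N$ by at least $N/M^2$, and no parameter does better than $N/M$ [8, Theorem 3.2].

We regard the third result as the main theorem. It has the longest proof, and the other two adapt earlier techniques. We prove all three, without using any lemma from [8].

The only proof of the separation theorem known to us is the one in [8]. It estimates odd and even differences separately and then treats five ranges of $N/M^2$. Its estimate for even differences omits a multiplicity, see Example 4.3.

Multiplication by a random odd number is also a standard tool in hashing [3] and in randomized sparse FFT algorithms. However, the usual estimate for a single difference [4, Lemma 3.6], summed over all pairs, gives only the distance $N/(2M(M-1))$. Thorup [10, Lemma 8] avoids this loss of a factor two by summing over thresholds for a fixed difference. We keep the threshold fixed and sum over the pairs, as in [8]. The new point is that this sum satisfies an exact recursion in which the rounding errors have a favorable sign.

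The condition number bound is essentially due to Moitra [6], who used Selberg's extremal functions; see also [1]. In [8] it is deduced from the deeper form of Hilbert's inequality by Montgomery and Vaughan [7]. We use instead a periodic, one-sided form of Bohr's inequality and prove it in a few lines. Inequalities of this kind go back to Hörmander [5], and the connection of this subject with the large sieve is classical, see [11]. The reconstruction step is the radix-2 butterfly, which Plonka and von Wulffen [9] already used in matrix form to shorten the proof in [8]. For these two results we claim only the short route, not new underlying ideas.

Section 2 treats the reconstruction and its cost, Section 3 the condition number, and Section 4 the separation theorem. The proofs in the three sections are independent of each other.

## 2 Reconstruction from periodizations

For $j=0,\dots,J$ we define $\mathbf x^{(j)}\in\mathbb C^{2^j}$ by

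$$x^{(j)}_k:=\sum_{n\equiv k\ (\mathrm{mod}\ 2^j)}x_n,\qquad k=0,\dots,2^j-1,$$

so that $\mathbf x^{(0)}=\widehat x_0$ and $\mathbf x^{(J)}=\mathbf x$. As in [8], cancellation is excluded by assuming that

$$x_n\neq0\quad\Longrightarrow\quad x^{(j)}_{n\bmod 2^j}\ne0\quad\text{for } j=0,\dots,J-1. \tag{2.1}$$

**Theorem 2.1** *Let $\mathbf x$ satisfy (2.1), let $0\le j<J$, and let $n_1<\dots<n_{M_j}$ be the support indices of $\mathbf x^{(j)}$. Take $k_1,\dots,k_{M_j}$ from $\{2^{J-j-1}(2\ell+1):\ell=0,\dots,2^j-1\}$ such that $\mathbf A:=(\omega_N^{k_pn_r})_{p,r=1}^{M_j}$ is invertible. Then $\mathbf x^{(j)}$ and $\widehat x_{k_1},\dots,\widehat x_{k_{M_j}}$ determine $\mathbf x^{(j+1)}$ uniquely.*

*Proof* By (2.1), every support index of $\mathbf x$ is congruent to some $n_r$ modulo $2^j$. So only the entries $a_r:=x^{(j+1)}_{n_r}$ and $b_r:=x^{(j+1)}_{n_r+2^j}$ of $\mathbf x^{(j+1)}$ can be nonzero. Since $\omega_N^{k_p2^j}=-1$, grouping the terms of $\widehat x_{k_p}$ by their index modulo $2^{j+1}$ gives

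$$\widehat x_{k_p}=\sum_{r=1}^{M_j}\omega_N^{k_pn_r}\,(a_r-b_r),\qquad p=1,\dots,M_j. \tag{2.2}$$

This determines the differences $a_r-b_r$, and the sums $a_r+b_r=x^{(j)}_{n_r}$ are known. □

For $k_p=2^{J-j-1}(2\kappa_p+1)$ with $\kappa_p=\sigma(p-1)\bmod 2^j$ we have

$$\mathbf A=\big(\omega_{2^j}^{\sigma n_r(p-1)}\big)_{p,r=1}^{M_j}\;\operatorname{diag}\big(\omega_{2^{j+1}}^{n_r}\big)_{r=1}^{M_j}. \tag{2.3}$$

The second factor is unitary. The first is a Vandermonde matrix, and its knots are distinct if $\sigma$ is odd.

**Corollary 2.2** *Let $\mathbf x$ have $M\ge1$ nonzero entries and satisfy (2.1). In exact arithmetic, with access to $\widehat{\mathbf x}$ and to the powers of $\omega_N$, these entries and their positions can be computed in $\mathcal O(\min\{M^2,N\}\log N)$ operations without knowing $M$.*

*Proof* Start from $\mathbf x^{(0)}=\widehat x_0$ and note that $M_j\le M$ for all $j$.

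If $M_j^2<2^j$, solve (2.2) with the matrix (2.3) and $\sigma=1$. A Vandermonde system of size $M_j$ with distinct knots can be solved in $\mathcal O(M_j^2)$ operations [2], so this step costs $\mathcal O(\min\{M^2,N\})$.

Otherwise, write (2.2) for all $2^j$ admissible frequencies and all $2^j$ positions, and solve it by one FFT of length $2^j$. Here $2^j\le\min\{M^2,N\}$, so the lengths of all these FFTs sum to at most $2\min\{M^2,N\}$. Adding the costs of the $J$ steps gives the claim. □

If the Vandermonde system is used at every step, the cost is $\mathcal O(M^2\log N)$, and at most $1+M\log_2N$ Fourier values are read.

## 3 Conditioning of the Vandermonde system

From now on we drop the level $j$ and write $N$ for the current length. Let $M\ge2$ and let $0\le n_1<\dots<n_M<N$ be integers. For $\sigma\in\{1,\dots,N-1\}$ put

$$d_\sigma:=\min_{k\ne\ell}\big(\sigma(n_k-n_\ell)\bmod N\big),\qquad \mathbf V_{M',M}(\sigma):=\big(\omega_N^{\sigma n_k\ell}\big)_{\ell=0,\,k=1}^{M'-1,\;M}.$$

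The minimum runs over ordered pairs, so $d_\sigma$ is the smallest periodic distance between the numbers $\sigma n_k$.

We use the $1$-periodic sawtooth function $s(t):=\lfloor t\rfloor-t+\frac12$, which has mean zero. The following lemma is the one-sided Bohr inequality mentioned in the introduction. Its proof uses the sign change device familiar from the Sturm–Hurwitz theorem.

**Lemma 3.1** *Let $d\ge1$ be an integer and let $g:\mathbb R\to\mathbb R$ be $1$-periodic. Assume that $g(t)+t$ is nondecreasing and that $\int_0^1g(t)\,\mathrm e^{-2\pi\mathrm iht}\,\mathrm dt=0$ for all integers $|h|<d$. Then $|g(t)|\le\frac1{2d}$ for all $t$.*

*Proof* The assumptions are preserved by translations and by passing to $-g(-t)$. It therefore suffices to show that $g(0)\le\frac1{2d}$. Suppose not, and put

$$f(t):=g(t)-\tfrac1d\,s(dt).$$

Since $s(dt)$ has period $1/d$ and mean zero, $f$ is orthogonal to all trigonometric polynomials of degree less than $d$.

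The function $f$ is nondecreasing on each interval $[\frac kd,\frac{k+1}d)$. As $f(0)>0$, it is positive on $[0,\frac1d)$. For $k=1,\dots,d-1$ choose $t_k\in[\frac kd,\frac{k+1}d]$ with $f\le0$ on $(\frac kd,t_k)$ and $f\ge0$ on $(t_k,\frac{k+1}d)$. Consider

$$q(t):=\prod_{k=1}^{d-1}\sin\big(\pi(t-\tfrac kd)\big)\sin\big(\pi(t-t_k)\big).$$

The $k$th pair of sines is a $1$-periodic trigonometric polynomial of degree one. Within $(0,1)$ it is negative on $(\frac kd,t_k)$ and positive outside $[\frac kd,t_k]$. Thus $q$ has degree less than $d$, while $fq\ge0$ almost everywhere and $fq>0$ on $(0,\frac1d)$. This contradicts $\int_0^1fq\,\mathrm dt=0$. □

**Theorem 3.2** *If $d_\sigma>0$ and $M'>N/d_\sigma$, then the spectral condition number satisfies*

$$\kappa_2\big(\mathbf V_{M',M}(\sigma)\big)^2\le\frac{M'+N/d_\sigma}{M'-N/d_\sigma}.$$

*Proof* Let $\mathbf u\in\mathbb C^M$ with $\|\mathbf u\|_2=1$, and put $w_\ell:=\frac1N\big|\sum_{k}u_k\,\omega_N^{\sigma n_k\ell}\big|^2$ for $\ell\in\mathbb Z$. Expanding the square, we find

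$$\sum_{\ell=0}^{N-1}w_\ell\,\omega_N^{h\ell}=\sum_{\sigma(n_m-n_k)\equiv h\ (\mathrm{mod}\ N)}u_k\overline{u}_m=\begin{cases}1,&h=0,\\0,&0<|h|<d_\sigma.\end{cases} \tag{3.1}$$

Let $g(t):=\sum_{\ell=0}^{N-1}w_\ell\,s(t-\ell/N)$. Its $h$th Fourier coefficient is that of $s$ multiplied by (3.1), so it vanishes for $|h|<d_\sigma$. Since $w_0+\dots+w_{N-1}=1$, the function $g(t)+t$ is a right-continuous step function with jump $w_\ell\ge0$ at $\ell/N$ for each $\ell\in\mathbb Z$. Adding the jumps in $(-\frac1N,\frac{M'-1}N]$ gives

$$\frac1N\|\mathbf V_{M',M}(\sigma)\mathbf u\|_2^2=\sum_{\ell=0}^{M'-1}w_\ell=\frac{M'}N+g\Big(\frac{M'-1}N\Big)-g\Big(-\frac1N\Big).$$

By Lemma 3.1, $|g|\le1/(2d_\sigma)$. Hence $\|\mathbf V_{M',M}(\sigma)\mathbf u\|_2^2$ lies between $M'-N/d_\sigma$ and $M'+N/d_\sigma$. □

## 4 Separation of the knots

We now ask how large $d_\sigma$ can be made. Let $N$ be a power of two, let $I$ be a finite set of integers, and let $0\le T<N$ be an integer. We denote by $C_N(I,T)$ the number of triples $(\sigma,m,n)$ with odd $\sigma\in\{1,\dots,N-1\}$, with $m,n\in I$, and with

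$$1\le\sigma(m-n)\bmod N\le T. \tag{4.1}$$

**Lemma 4.1** *For all such $N$, $I$ and $T$ we have $C_N(I,T)\le(\#I)^2\,T/2$.*

*Proof* We use induction on $T$, the case $T=0$ being trivial. For $T\ge1$ write $I=2I_0\cup(2I_1+1)$, and put $\alpha:=\#I_0$ and $\beta:=\#I_1$.

There are $2\alpha\beta$ ordered pairs $(m,n)$ of opposite parity. For each of them, $\sigma(m-n)$ runs once through the odd residues modulo $N$. So (4.1) holds for exactly $\lceil T/2\rceil$ values of $\sigma$.

A pair of equal parity has $m-n=2(m'-n')$, with $m',n'$ both in $I_0$ or both in $I_1$. Then (4.1) reads

$$1\le\sigma(m'-n')\bmod (N/2)\le\lfloor T/2\rfloor .$$

Each odd residue modulo $N/2$ comes from two values of $\sigma$. (For $N=2$ we have $\lfloor T/2\rfloor=0$, and there is nothing to count.) By the induction hypothesis,

$$\begin{aligned}
C_N(I,T)&=2\alpha\beta\lceil T/2\rceil+2\,C_{N/2}(I_0,\lfloor T/2\rfloor)+2\,C_{N/2}(I_1,\lfloor T/2\rfloor)\\
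&\le2\alpha\beta\lceil T/2\rceil+(\alpha^2+\beta^2)\lfloor T/2\rfloor\\
&=(\alpha+\beta)^2\,T/2-(\alpha-\beta)^2\big(T/2-\lfloor T/2\rfloor\big)\;\le\;(\alpha+\beta)^2\,T/2 .\qquad\square
\end{aligned}$$

**Theorem 4.2** *Let $N=2^J$, let $M\ge2$, and let $0\le n_1<\dots<n_M<N$ be integers. Then $d:=\max_{\sigma\in\{1,\dots,N-1\}}d_\sigma$ satisfies*

$$\frac N{M^2}\le d\le\frac NM ,$$

*and $d_\sigma\ge N/M^2$ holds for some odd $\sigma$.*

*Proof* If $d_\sigma>0$, the points $\sigma n_k$ cut a circle of length $N$ into $M$ arcs of length at least $d_\sigma$. This gives the upper bound.

For the lower bound take $I=\{n_1,\dots,n_M\}$ and $T=\lceil N/M^2\rceil-1<N/M^2$. Lemma 4.1 gives $C_N(I,T)<N/2$, so one of the $N/2$ odd values $\sigma$ satisfies (4.1) for no pair. Being odd, this $\sigma$ does not map any $n_k-n_\ell$ with $k\ne\ell$ to $0$ modulo $N$ either. Thus $d_\sigma\ge T+1\ge N/M^2$. □

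The following example, which is not needed for the proofs, explains the gap mentioned in the introduction.

**Example 4.3** Case 2 of the proof of [8, Theorem 3.2] considers a difference that is exactly divisible by $2^\mu$, $\mu\ge1$. It bounds the number of unsuitable odd $\sigma$ by $\lceil N/(2^{\mu+1}M^2)+1/2\rceil-1$. This counts residue classes modulo $N/2^\mu$, and each class contains $2^\mu$ values of $\sigma$.

The omission affects the resulting estimate. Take $N=64$, $M=5$ and $I=\{0,4,8,10,22\}$. The halved differences include $\pm1,\pm3,\dots,\pm11$, which are twelve distinct odd residues modulo $32$. Hence $24$ odd values of $\sigma$ modulo $64$ map some difference to $2<N/M^2$. Step 3c of that proof allows only $M(M-1)=20$ such values, whereas Lemma 4.1 with $T=2$ allows $25$. The statement of the theorem in [8] is correct, as Theorem 4.2 shows.

**Remark 4.4**

1. The constant in the lower bound cannot be increased. For the set $\{0,1,3,8\}$ with $N=16$ from [8, Remark 3.3], every even $\sigma$ maps the difference $8$ to $0$. Every odd $\sigma$ maps one of the differences $\pm1,\pm3,\pm5,\pm7$ to $1$. So $d=1=N/M^2$.
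2. Lemma 4.1 with $T=\lceil N/(2M^2)\rceil-1$ shows that more than half of the odd $\sigma$ satisfy $d_\sigma\ge N/(2M^2)$.

We close by noting what these results give for the algorithm. By Theorems 3.2 and 4.2, every set of $M\ge2$ indices admits an odd $\sigma$ with $\kappa_2(\mathbf V_{2M^2,M}(\sigma))\le\sqrt3$. As in [8], this is an existence statement about rectangular matrices. It does not bound the condition number of the square systems in Corollary 2.2, and we make no claim about the fast heuristic searches for $\sigma$ proposed in [8, 9].
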